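# The Causal-Neural Connection at Almost Every Model: Coordinates, Completeness, and Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural causal model (NCM) decides identifiability by fitting the available distributions and checking whether the query can still vary. This is a question about one set of distributions, whereas the do-calculus answers a question about all distributions compatible with the diagram. The known equivalence theorems (Xia et al., 2021, 2023) do not bridge this difference, and the two answers can disagree even for strictly positive data. We prove that they agree outside an algebraic hypersurface. The result holds for every diagram over finite domains, every collection of joint observational and experimental distributions, and every rational function of counterfactual probabilities. In particular, an effect that the do-calculus fails to identify is undetermined at almost every observational distribution. For models with noisy mechanisms, we characterize the exceptions exactly and bound the max-min gap of the neural procedure from below. We also show that graphical identifiability can be decided from finite samples, or from the gradients of one untrained NCM.

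## 1 Introduction

A causal diagram and a collection of distributions may or may not determine a causal query. Symbolic methods settle the matter from the diagram alone, and are complete for interventional queries [11, 13, 15, 18] and for counterfactual ones [6]. Xia, Lee, Bengio and Bareinboim [22] proposed a different route: maximize and minimize the query over the NCMs that respect the diagram and reproduce the data, then compare the two values. Their main theorem [22, Thm. 4] states that this neural notion of identifiability coincides with the graphical one. It was later extended to counterfactuals and multiple experiments [23, Thm. 3]. Further work treats the consistency of the two optimal values, including for continuous variables [19], and their numerical computation [25].

There is, however, a difference of quantifiers. Neural identifiability [22, Def. 8] concerns models that match *the given* distribution. Graphical identifiability [22, Def. 17] concerns *any* two models that match each other. When the do-calculus fails, the completeness theorems supply two models that agree on a specially constructed distribution. The proof of [22, Thm. 4] takes such a pair to agree on the given distribution. It thereby establishes that NCMs and general structural causal models (SCMs) give the same verdict at each fixed distribution. With the graphical definition on the other side, the statement is false, even under positivity (Examples 1 and 2, Appendix B).

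One may hope that such failures are rare, but this does not follow from general principles. In linear models, many effects are identifiable at almost every distribution without being identifiable at all of them [10]. The same occurs nonparametrically when only marginals are measured (Example 3). If it occurred in the setting of [22, 23], the neural procedure would contradict the do-calculus almost surely for some diagrams. The hierarchy theorems [3, 12] do not exclude this, since they impose no diagram.

The closest earlier work is that of Evans [8], who showed that the observational distributions of a discrete diagram form a full-dimensional subset of its nested Markov model. That result concerns layer 1 of the causal hierarchy. Here we need to know which counterfactual laws lie above a given collection of layer 1 and layer 2 distributions. Our contributions are the following.

1. [Sec. 2] We construct a single polynomial coordinate system for the counterfactual laws of a diagram, in which every experiment reveals a subset of the coordinates (Thm. 2). Near a noisy model, all coordinates can be varied independently (Thm. 1).
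2. [Sec. 3] We prove that neural and graphical identifiability agree outside a hypersurface, with an exact criterion and a gap bound at noisy models (Thm. 3). We deduce almost-everywhere completeness of the do-calculus (Corol. 1) and a test that needs no training (Corol. 2).
3. [Sec. 4] We bound the probability of a small gap (Corol. 3) and give a finite-sample test of graphical identifiability (Corol. 4).

All proofs are in Appendix A.

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges on $V=\{1,\dots,n\}$. Variable $i$ has parents $Pa_i$ and a finite domain $\mathcal D_i=\{0,1,\dots\}$ with at least two elements. For $S\subseteq V$, the words *connected* and *component* refer to the bidirected edges inside $S$, and connected sets are nonempty. A *sink* of $S$ is a member of $S$ with no child in $S$. We write $\partial S=\bigcup_{i\in S}Pa_i\setminus S$, and $k$ for the size of the largest component of $V$. Norms and balls use the maximum norm.

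**Definition 1 ($\mathcal G$-SCM).** A $\mathcal G$-SCM consists of mechanisms $v_i\leftarrow f_i(v_{Pa_i},u)$ and mutually independent exogenous variables $U$, where the mechanisms fed by any one exogenous variable form a bidirected clique of $\mathcal G$ (possibly a singleton). ∎

As in [22], a mechanism may ignore some of its arguments. A $\mathcal G$-NCM is a $\mathcal G$-SCM with feedforward networks as mechanisms and one uniform exogenous variable per maximal clique.

Following [1], the *response table* of $i$ is the random function $R_i=f_i(\cdot,U)$. It takes values in the finite set $\mathcal R_i$ of maps $\mathcal D_{Pa_i}\to\mathcal D_i$. Counterfactual events are events about $R=(R_i)_i\in\mathcal R=\prod_i\mathcal R_i$, so layer 3 of the model amounts to the law of $R$.

**Fact 1 ([23, Thm. 2]).** For every $\mathcal G$-SCM there is a $\mathcal G$-NCM with the same counterfactual distributions. ∎

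Let $\mathbb Z$ be a nonempty list of interventions $do(Z=z)$, where $Z=\emptyset$ stands for passive observation. The *data* $\mathbb Z(\mathcal M)$ is the vector of all probabilities $P^{\mathcal M}(v_{V\setminus Z}\mid do(z))$ for interventions in the list.

A *query* is a ratio $Q=A/B$ of polynomials in counterfactual probabilities, with $B\neq0$ for some $\mathcal G$-SCM. Examples are $P(y\mid do(x))$, conditional and nested counterfactuals, average effects, and risk ratios. A model is *admissible* if its data are strictly positive and $B\neq0$.

**Definition 2 (Graphical and Neural Identification).** $Q$ is *graphically identifiable* if any two admissible $\mathcal G$-SCMs with equal data agree on $Q$. For admissible $\mathcal M^*$, the *max-min gap* is
$$\Gamma(\mathcal M^*)=\sup|Q(\widehat M_1)-Q(\widehat M_2)|,$$
taken over admissible $\mathcal G$-NCMs with data $\mathbb Z(\mathcal M^*)$. $Q$ is *neural identifiable at* $\mathcal M^*$ if $\Gamma(\mathcal M^*)=0$. ∎

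By Fact 1, $\Gamma$ is unchanged if the supremum runs over $\mathcal G$-SCMs. This is the fixed-distribution equivalence of [22, 23]. Throughout, $c$ and $C$ are positive constants that depend only on $\mathcal G$, the domains, $\mathbb Z$, $A$ and $B$, unless stated otherwise.

## 2 Coordinates for the Causal Hierarchy

We first describe the set of counterfactual laws that $\mathcal G$ allows. The coordinates below are the Möbius parameters of Drton and Richardson [7], applied to response tables.

For $\alpha\in\mathcal R$, let
$$I_{\alpha_i}(r_i)=\prod_{\pi:\,\alpha_i(\pi)\neq0}\mathbb 1\{r_i(\pi)=\alpha_i(\pi)\},\qquad m_\alpha=\mathbb E\prod_iI_{\alpha_i}(R_i).$$
The *support* of $\alpha$ is the set of $i$ for which $\alpha_i$ is not the zero table. We write $\alpha|T$ for $\alpha$ with the tables outside $T$ set to zero.

The constant $1$ and the indicators of the nonzero values form a basis of the functions on $\mathcal D_i$. Taking products, the $I_{\alpha_i}$ form a basis of the functions on $\mathcal R_i$. Hence the law of $R$ is a linear function of the $m_\alpha$. Distinct components of a set share no exogenous variable, so $m_\alpha=\prod_Tm_{\alpha|T}$ over the components $T$ of the support.

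**Definition 3 (Moment Vector).** Let $m(\mathcal M)\in\mathbb R^N$ list the $m_\alpha$ with connected support, so that
$$N=\sum_{S\text{ connected}}\ \prod_{i\in S}(|\mathcal R_i|-1).$$
Let $\mathcal K\subseteq[0,1]^N$ be the set of moment vectors of $\mathcal G$-SCMs. ∎

Every counterfactual probability is a polynomial in $m$, and we identify models with the same moment vector. "Almost every model" refers to Lebesgue measure on $\mathcal K$.

**Definition 4 (Noisy Model).** Let $0<\varepsilon<1$. A model is *$\varepsilon$-noisy* if it arises from a $\mathcal G$-SCM by replacing each $R_i$, independently with probability $\varepsilon$, by an independent uniformly random table. It is *noisy* if this holds for some $\varepsilon$. ∎

**Theorem 1 (Local Freedom).** The set $\mathcal K$ is compact and semialgebraic. Moreover:

1. If $\mathcal M$ is $\varepsilon$-noisy, then $\mathcal K$ contains the ball of radius $c\varepsilon^k$ around $m(\mathcal M)$.
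2. The noisy models form the interior of $\mathcal K$, which is dense in $\mathcal K$.
3. A uniformly random point of $\mathcal K$ is $\varepsilon$-noisy with probability at least $1-kN\varepsilon$. ∎

In words, near a noisy model the diagram places no constraint on the moment vector.

### 2.1 A Family of Coordinates Adapted to Experiments

The data mix the moments nonlinearly. To separate what they reveal from what they hide, we use the c-factors of Tian and Pearl [20]:
$$q_S(v)=P(v_S\mid do(v_{V\setminus S}))=\mathbb E\prod_{i\in S}\mathbb 1\{R_i(v_{Pa_i})=v_i\},\qquad q_\emptyset=1.$$
The value $q_S(v)$ depends only on $v_{S\cup\partial S}$.

**Definition 5 (Head Coordinates).** The *head coordinates* of a connected set $S$ are the values $q_S(v)$, for $v\in\mathcal D_{S\cup\partial S}$ with $v_h\neq0$ at every sink $h$ of $S$. ∎

**Definition 6 (Revealed Factor).** A set is *reachable* from $T$ if it is obtained from $T$ by zero or more steps, each of which deletes a sink or passes to a component. For connected $S$, the value $q_S(v)$ is *revealed* if, for some $do(Z=z)$ in $\mathbb Z$, the set $S$ is reachable from $V\setminus Z$ and $v$ agrees with $z$ on $\partial S\cap Z$. ∎

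For observational data, the revealed head coordinates correspond to the parameters of Evans and Richardson [9] for the nested Markov model. We show that the head coordinates of *all* connected sets are independent, and extend to coordinates for layer 3.

**Theorem 2 (Normal Form).** There is a polynomial bijection $\Phi:\mathbb R^N\to\mathbb R^N$, with polynomial inverse and constant Jacobian determinant, such that each head coordinate is a separate component of $\Phi(m)$. It depends only on $\mathcal G$ and the domains.

Given $\mathbb Z$, write $\Phi(m)=(a,w)$, where $a\in\mathbb R^d$ lists the revealed head coordinates. Then:

1. $\mathbb Z(\mathcal M)$ is a polynomial function of $a(\mathcal M)$.
2. For positive data, $a(\mathcal M)$ is a rational function of $\mathbb Z(\mathcal M)$ with positive denominators. ∎

We call $w$ the *hidden* coordinates. Fitting positive data fixes $a$, and by Thm. 1 it leaves $w$ locally free at a noisy model. It also follows that the set of possible data has dimension exactly $d$. This extends the dimension theorem of [8] to any collection of experiments.

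## 3 The Generic Identification Problem

Write $A$ and $B$ as polynomials in $(a,w)$, and let $\ell=\max(1,\deg A+\deg B)$. The next quantity measures how strongly the query depends on the hidden coordinates.

**Definition 7 (Obstruction).** Expand
$$F(a,w,w')=A(a,w)B(a,w')-A(a,w')B(a,w)$$
as a polynomial in $(w,w')$, with coefficients that are polynomials in $a$. The *obstruction* $\Delta(a)$ is the largest absolute value of these coefficients. ∎

The construction of $\Phi$ is explicit, so $\Delta(a)$ can be computed from the data without optimization. We can now state the main result.

**Theorem 3 (Generic Graphical-Neural Equivalence).** Fix any $\mathcal G$, finite domains, $\mathbb Z$ and $Q$. Let $\mathcal M^*$ be an admissible $\mathcal G$-SCM, and let $a^*=a(\mathcal M^*)$.

1. $Q$ is graphically identifiable if and only if $\Delta\equiv0$.
2. If $\Delta(a^*)=0$, then $Q$ is neural identifiable at $\mathcal M^*$. If $B\equiv1$, then $\Gamma(\mathcal M^*)\le C\Delta(a^*)$.
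3. If some $\varepsilon$-noisy model has the same data as $\mathcal M^*$, then
$$\Gamma(\mathcal M^*)\ge c\,\varepsilon^{k\ell}\,\Delta(a^*).$$
4. There is a nonzero polynomial $H$, independent of $\mathcal M^*$, such that whenever $H(a^*)\neq0$, $Q$ is neural identifiable at $\mathcal M^*$ if and only if it is graphically identifiable. ∎

By Thms. 1 and 2, the exceptions in part 4 are null and nowhere dense, both among models and among possible data. Thus the max-min algorithms of [22, 23] return the graphical verdict at almost every model.

At a noisy model, parts 2 and 3 give the exact criterion $\Delta(a^*)=0$. This criterion applies whenever the probabilities of each $v_i$, given its parents and the shared exogenous variables, are bounded away from zero. Indeed, redrawing the private noise independently for each parent value preserves every $q_S$. It also bounds the conditional probability of every table away from zero, which gives a noisy model.

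So a disagreement between the two notions requires either that $\Delta(a^*)=0$ or that no noisy model fits the data. Both kinds occur (Examples 2 and 1, respectively), so "almost every" cannot be improved to "every". For causal effects, the obstruction has a graphical reading.

**Corollary 1 (Almost-Everywhere Completeness).** Let $Q=P(y\mid do(x))$ for disjoint $X,Y\subseteq V$. Let $Y^+$ consist of $Y$ and its ancestors in the diagram with $X$ deleted.

1. $Q$ is graphically identifiable if and only if $q_S(v)$ is revealed for every component $S$ of $Y^+$ and every $v$ that agrees with $x$ and $y$.
2. If this condition fails, then $\Gamma(\mathcal M^*)>0$ for almost every $\mathcal M^*$. If also $Y^+=Y$, then $\Gamma(\mathcal M^*)>0$ for every noisy $\mathcal M^*$. ∎

For observational data, part 1 is the known success condition of the ID algorithm [16, 18]. Part 2 replaces the single counterexample of the completeness theorems by a counterexample at almost every distribution.

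Since one generic model determines the graphical verdict, the model need not be fitted to anything. Call a family $\widehat M(\theta)$, $\theta\in\mathbb R^p$, of $\mathcal G$-NCMs *full* if its data are positive, the map $\theta\mapsto m(\widehat M(\theta))$ is real-analytic, and its Jacobian has rank $N$ somewhere.

**Corollary 2 (Identification Without Training).** Full families exist for every $\mathcal G$. For a full family and almost every $\theta$, $Q$ is graphically identifiable if and only if $\nabla_\theta Q$ lies in the span of the gradients of the entries of $\mathbb Z(\widehat M(\theta))$. ∎

Rank tests are a standard tool for generic local identifiability, and Tikka [21] applies one to causal diagrams with binary latent variables. Corol. 2 shows that, with a full family and joint data, such a test decides the global property in both directions.

## 4 The Finite-Sample Problem

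In practice the gap is compared with a threshold $\tau$, which is chosen empirically in [22]. This is reliable only if small nonzero gaps are rare.

**Corollary 3 (Small Gaps Are Rare).** If $Q$ is not graphically identifiable and $\mathcal M^*$ is uniform on $\mathcal K$, then for $0<\tau<1$,
$$\Pr\big(\Gamma(\mathcal M^*)\le\tau\big)\le C\,\tau^{1/(\ell(k+1))}.\qquad∎$$

Now suppose that we have $s$ independent samples from each distribution in $\mathbb Z$. Let $J$ be the number of data entries, and put $\eta=\sqrt{\log(2J/\delta)/(2s)}$ for $0<\delta<1$. Call an admissible $\mathcal G$-NCM *feasible* if its data are within $\eta$ of the empirical frequencies. Let $\widehat\Gamma$ be the max-min gap over feasible NCMs.

**Corollary 4 (Finite-Sample Soundness and Completeness).** Let $\mathcal M^*$ be admissible with $H(a^*)\neq0$. There are $\eta_0,C_0>0$, depending on $\mathcal M^*$, such that if $\eta\le\eta_0$, then with probability at least $1-\delta$:

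1. $\widehat\Gamma<\sqrt\eta$ if and only if $Q$ is graphically identifiable.
2. If $Q$ is graphically identifiable, every feasible $\widehat M$ satisfies $|Q(\widehat M)-Q(\mathcal M^*)|\le C_0\eta$. ∎

## 5 Conclusions

We showed that the counterfactual laws of a diagram admit coordinates in which any collection of experiments is a projection (Thm. 2), and that noisy models are interior points (Thm. 1). Together, these results relate neural identification at one distribution to graphical identification over all distributions (Thm. 3).

The scope has limits. Domains are finite, as in [22, 23]. The dimension $N$ and the constants can be very large, and we make no claim about computational efficiency. Corol. 4 assumes that the maximization and minimization are solved exactly.

## A Proofs

### A.1 Proof of Theorem 1

The first lemma is known [17, 24]. We include the argument of [17] for completeness.

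**Lemma 1.** $\mathcal K$ is the image of a product of simplices under a polynomial map.

*Proof.* Merge the exogenous variables into one variable $U_C$ per maximal clique $C$. For a fixed $C$, the vector $m$ is the average over $u$ of the moment vectors of the models with $U_C$ frozen at $u$. The mean of a bounded random vector in $\mathbb R^N$ is a convex combination of $N+1$ of its values, by Carathéodory's theorem. So $U_C$ can be replaced by a variable with $N+1$ values without changing $m$. Do this for each clique in turn.

Now take as parameters the laws of the $U_C$ and, for each $i$, a conditional law of $R_i$ given $(U_C)_{C\ni i}$, sampled with private noise. Every parameter value gives a $\mathcal G$-SCM, every point of $\mathcal K$ is attained, and $m$ is polynomial in the parameters. □

**Fact 2 ([4, Ch. 2]).** Polynomial images, interiors and differences of semialgebraic sets are semialgebraic. A semialgebraic subset of $\mathbb R^d$ with empty interior lies in the zero set of a nonzero polynomial. ∎

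The next lemma is the parity device of Shpitser and Pearl [18]. Evans [8] uses related perturbations at the uniform distribution. We will apply it at an arbitrary noisy model.

**Lemma 2.** For connected $S$, there are signs $(\xi_i)_{i\in S}$, each a function of independent variables placed on bidirected edges at $i$, such that $\prod_{i\in S}\xi_i=1$ and $\mathbb E\prod_{i\in T}\xi_i=0$ whenever $\emptyset\neq T\subsetneq S$.

*Proof.* Put independent uniform signs on the edges of a spanning tree of $S$. Let $\xi_i$ be the product of the signs on the edges at $i$, so $\xi_i=1$ if $|S|=1$. In the full product each sign appears twice. For a proper nonempty $T$, some tree edge has exactly one endpoint in $T$, and its sign appears once. □

*Proof of Theorem 1.* Compactness and semialgebraicity follow from Lemma 1 and Fact 2.

**Part 1.** Let $m^\circ=m(\mathcal M)$. Given the exogenous variables $U$ of the underlying model, the tables of $\mathcal M$ are independent, with laws $\kappa_i(\cdot\mid U)$ whose entries are at least $\varepsilon/|\mathcal R_i|$.

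Let $(\nu_{i,\gamma})_{\gamma\in\mathcal R_i}$ be the signed measures on $\mathcal R_i$ dual to the basis $(I_\gamma)$, so that $\int I_{\gamma'}\,d\nu_{i,\gamma}=\mathbb 1\{\gamma=\gamma'\}$. Since $I_0=1$, the measure $\nu_{i,\gamma}$ has total mass zero for $\gamma\neq0$.

Fix $t\in\mathbb R^N$. For each $\alpha$ with connected support $S$, take signs $\xi_{\alpha,i}$ from Lemma 2, independently of $U$ and of the other $\alpha$. Choose reals $t_{\alpha,i}$, $i\in S$, of absolute value $|t_\alpha|^{1/|S|}$ and with product $t_\alpha$. Define
$$\kappa_i^t=\kappa_i+\sum_{\alpha:\,\alpha_i\neq0}t_{\alpha,i}\,\xi_{\alpha,i}\,\nu_{i,\alpha_i},$$
where sums over $\alpha$ are restricted to connected supports.

Suppose $\|t\|\le(c_1\varepsilon)^k$ with $c_1\le1$. Then $|t_{\alpha,i}|\le c_1\varepsilon$, so $\kappa_i^t$ is a probability vector if the constant $c_1$ is small enough. Drawing each $R_i$ from $\kappa_i^t$ with private noise defines a $\mathcal G$-SCM. For $\beta$ with connected support $S$, its moment is
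$$m^t_\beta=\mathbb E\prod_{i\in S}\Big(\int I_{\beta_i}\,d\kappa_i+\sum_{\alpha:\,\alpha_i=\beta_i}t_{\alpha,i}\,\xi_{\alpha,i}\Big).$$

Expand the product. By Lemma 2, a term has mean zero unless every $\alpha$ chosen in it is chosen at all indices of its support. In that case $\alpha=\beta|T$ for a connected $T\subseteq S$, and these indices contribute $t_\alpha$. Therefore
$$m^t_\beta=\sum_{\{T_1,\dots,T_j\}}t_{\beta|T_1}\cdots t_{\beta|T_j}\;m^\circ_{\beta|(S\setminus(T_1\cup\dots\cup T_j))},\tag{1}$$
summed over families of pairwise disjoint connected subsets of $S$.

The empty family contributes $m^\circ_\beta$, and the family $\{S\}$ contributes $t_\beta$. Every other term is a nonempty product of entries of $t$ with smaller support, multiplied by a number in $[0,1]$.

Given a target $m$ with $\|m-m^\circ\|\le\rho\le1$, we can therefore solve $m^t=m$ for $t$ by induction on $|S|$. The same induction gives $\|t\|\le C\rho$, with $C$ independent of $m^\circ$ and $\varepsilon$. For $\rho=c\varepsilon^k$ with $c$ small, we get $\|t\|\le(c_1\varepsilon)^k$, so $m\in\mathcal K$.

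**Parts 2 and 3.** Adding noise replaces $m_\beta$ by
$$\mathbb E\prod_{i\in S}\big((1-\varepsilon)I_{\beta_i}(R_i)+\varepsilon\bar I_{\beta_i}\big),$$
where $\bar I_{\beta_i}$ is the uniform average. This equals $(1-\varepsilon)^{|S|}m_\beta$ plus a polynomial in $\varepsilon$ and moments of smaller support. It defines a triangular polynomial bijection $\Psi_\varepsilon$ of $\mathbb R^N$, and the $\varepsilon$-noisy models form the set $\Psi_\varepsilon(\mathcal K)\subseteq\mathcal K$.

Both $\Psi_\varepsilon$ and its inverse tend pointwise to the identity as $\varepsilon\to0$. The first limit shows that noisy models are dense in $\mathcal K$. The second shows that every interior point is noisy. With part 1, this proves part 2. Finally, $\Psi_\varepsilon$ has constant Jacobian determinant at least $(1-\varepsilon)^{kN}\ge1-kN\varepsilon$, which proves part 3. □

### A.2 Proof of Theorem 2

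We use two standard identities [20]. For every $T\subseteq V$ and every sink $h$ of $T$,
$$q_T=\prod_{S\text{ component of }T}q_S,\tag{2}$$
$$\sum_{v_h}q_T(v)=q_{T\setminus\{h\}}(v).\tag{3}$$
The first holds by independence. The second holds because $v_h$ occurs only in the factor indexed by $h$. Since $\mathcal K$ has interior, both are identities of polynomials in $m$.

We also need a test function. Fix a connected $S$, an assignment $v^0$, and values $v_i'\neq v_i^0$ for $i\in S$. Put
$$g_i(\pi,x)=\mathbb 1\{\pi=v^0_{Pa_i}\}\big(\mathbb 1\{x=v_i^0\}-\mathbb 1\{x=v_i'\}\big),\qquad g(v)=\prod_{i\in S}g_i(v_{Pa_i},v_i).\tag{4}$$
Then $g(v^0)=1$, and $g$ sums to zero over the value of any sink of $S$. Also, $g(v)\neq0$ forces $v=v^0$ at every parent of a member of $S$, that is, on $\partial S$ and on the non-sinks of $S$.

**Lemma 3.** For connected $S$, let $m^S$ list the moments with support exactly $S$. Each head coordinate of $S$ is a linear form in $m^S$ plus a polynomial in the $m^T$ with $T\subsetneq S$. These linear forms are linearly independent.

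*Proof.* Expand $\mathbb 1\{r_i(\pi)=x\}$ in the basis $(I_\gamma)$, and let $e_i(\pi,x)$ be its coefficient vector with the constant term dropped. The vectors $e_i(\pi,x)$ with $x\neq0$ are distinct unit vectors, and $e_i(\pi,0)=-\sum_{x\neq0}e_i(\pi,x)$. Multiplying over $i\in S$ and taking expectations gives
$$q_S(v)=\langle e(v),m^S\rangle+(\text{terms of smaller support}),\qquad e(v)=\bigotimes_{i\in S}e_i(v_{Pa_i},v_i).$$

Let $v^0$ index a head coordinate, and use (4) with $v'_h=0$ at the sinks. Since $\sum_xg_i(\pi,x)=0$ for every $\pi$, there is a linear functional $\lambda_i$ with $\lambda_i(e_i(\pi,x))=g_i(\pi,x)$ for all $\pi$ and $x$. Thus $\bigotimes_i\lambda_i$ sends $e(v)$ to $g(v)$.

Suppose that $v$ indexes a head coordinate and $g(v)\neq0$. Then $v=v^0$ away from the sinks. At a sink, $v_h\in\{v^0_h,0\}$ and $v_h\neq0$, so $v=v^0$ there too. Hence this functional is $1$ on $e(v^0)$ and $0$ on the vectors of all other head coordinates. □

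*Proof of Theorem 2.* For each connected $S$, complete the linear forms of Lemma 3 to a basis by adding suitable entries of $m^S$. Let $\Phi^S$ consist of the head coordinates of $S$ and these entries. Then
$$\Phi^S=L_S\,m^S+(\text{a polynomial in the }m^T,\ T\subsetneq S),$$
with $L_S$ a constant invertible matrix. By induction on $|S|$, each $m^S$ is a polynomial in the $\Phi^T$ with $T\subseteq S$. So $\Phi=(\Phi^S)_S$ has a polynomial inverse, and its Jacobian determinant is $\prod_S\det L_S$.

Fix an intervention $do(Z=z)$ in $\mathbb Z$, and consider only assignments with $v_Z=z$. The data of this intervention are the values $q_{V\setminus Z}(v)$.

**Part 1.** We show by induction on $|T|$ that $q_T(v)$ is a polynomial in $a$ whenever $T$ is reachable from $V\setminus Z$. The empty set is trivial, and a disconnected $T$ is handled by (2).

For connected $T$, use a second induction on the number of sinks at which $v$ is zero. If there are none, $q_T(v)$ is an entry of $a$. If $v_h=0$ at a sink $h$, then (3) gives
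$$q_T(v)=q_{T\setminus\{h\}}(v)-\sum_{x\neq0}q_T(v^{h\leftarrow x}),\tag{5}$$
where $v^{h\leftarrow x}$ is $v$ with $v_h$ replaced by $x$. The two induction hypotheses cover the right side.

**Part 2.** It suffices to show that, for reachable $T$, the value $q_T(v)$ is obtained from the data by sums, products and quotients. All such expressions are positive for positive data. Deleting a sink preserves this property by (3).

To pass to a component $S$ of $T$, list $T$ in topological order as $i_1,i_2,\dots$ and let $T_j=\{i_1,\dots,i_j\}$. Each $q_{T_j}$ is obtained from $q_T$ by repeated use of (3). By independence, $q_{T_j}=\prod_{S'}q_{S'\cap T_j}$ over the components $S'$ of $T$. Telescoping gives the formula of [20],
$$q_S=\prod_{j:\,i_j\in S}\frac{q_{T_j}}{q_{T_{j-1}}}.\qquad□$$

### A.3 Proof of Theorem 3

By Thm. 2, a model has the same data as $\mathcal M^*$ exactly when its revealed coordinates equal $a^*$. For two such admissible models,
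$$F(a^*,w,w')=B(a^*,w)\,B(a^*,w')\,\big(Q(a^*,w)-Q(a^*,w')\big).\tag{6}$$

**Part 2.** If $\Delta(a^*)=0$, the left side of (6) vanishes, so the two values of $Q$ agree. In general, $\Phi(\mathcal K)$ is bounded, so the left side is at most $C\Delta(a^*)$ in absolute value. This gives the bound for $B\equiv1$.

**Part 3.** Let the noisy model have coordinates $(a^*,w^\circ)$. The map $\Phi^{-1}$ is Lipschitz on bounded sets. By Thm. 1, there is therefore a radius $\rho=c\varepsilon^k\le1$ such that $(a^*,w)\in\Phi(\mathcal K)$ for all $w$ in the ball $\mathcal B$ of radius $\rho$ around $w^\circ$. By Fact 1, each such point is realized by a $\mathcal G$-NCM, whose data are $\mathbb Z(\mathcal M^*)$.

The polynomial $B(a^*,\cdot)$ is nonzero because $\mathcal M^*$ is admissible. These NCMs are thus admissible for a dense set of $w\in\mathcal B$. Since $B$ is bounded on $\mathcal K$, equation (6) and continuity give
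$$\sup_{\mathcal B\times\mathcal B}|F(a^*,\cdot,\cdot)|\le C\,\Gamma(\mathcal M^*).$$

Norms on the polynomials of degree at most $\ell$ are equivalent. So the coefficients of $(y,y')\mapsto F(a^*,w^\circ+\rho y,w^\circ+\rho y')$ are at most $C\,\Gamma(\mathcal M^*)$ in absolute value. Undoing the scaling costs a factor of at most $\rho^{-\ell}$. Undoing the translation costs a constant factor, since $w^\circ$ is bounded. Hence $\Delta(a^*)\le C\rho^{-\ell}\,\Gamma(\mathcal M^*)$.

**Part 1.** If $\Delta\equiv0$, then (6) shows that any two admissible models with equal data agree on $Q$. Otherwise, let $f(a)$ be a coefficient of $F$ that is not the zero polynomial. The interior of $\mathcal K$ is a nonempty open set, so it contains a point where $fB\neq0$. That model is noisy, so its data are positive and it is admissible. Part 3 gives $\Gamma>0$ there, so $Q$ is not graphically identifiable.

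**Part 4.** If $Q$ is graphically identifiable, take $H=1$. Otherwise, let $\mathcal P=a(\mathcal K)$ and $\mathcal P^\circ=a(\operatorname{int}\mathcal K)$. By Thm. 1, $\mathcal P^\circ$ is dense in $\mathcal P$, so $\mathcal P\setminus\mathcal P^\circ$ has empty interior in $\mathbb R^d$. By Fact 2, it lies in the zero set of a nonzero polynomial $H_0$.

Take $H=H_0f$. If $H(a^*)\neq0$, then a noisy model has the same data as $\mathcal M^*$, and $\Delta(a^*)>0$. Part 3 gives $\Gamma(\mathcal M^*)>0$. □

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* All parents of members of $Y^+$ lie in $Y^+\cup X$. Hence
$$Q=\sum_vq_{Y^+}(v)=\sum_v\ \prod_{S\text{ component of }Y^+}q_S(v),$$
where $v$ ranges over assignments to $Y^+\cup X$ that agree with $x$ and $y$. By the proof of Thm. 2, revealed factors are polynomials in $a$. If all these factors are revealed, then $\Delta\equiv0$.

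Suppose instead that some factor $q_S(v^0)$ is not revealed. Take $g$ from (4), and let $D$ be the directional derivative that moves each head coordinate $q_S(v)$ at rate $g(v)$ and fixes all other components of $\Phi$. Whether $q_S(v)$ is revealed depends only on $S$ and $v_{\partial S}$. Since $g$ vanishes unless $v_{\partial S}=v^0_{\partial S}$, only hidden coordinates move.

If $T\not\supseteq S$, then $q_T$ does not involve $\Phi^S$, so $Dq_T=0$. Because $g$ sums to zero over each sink, induction with (5) gives $Dq_S(v)=g(v)$ for every $v$. With $T=Y^+\setminus S$, we obtain
$$DQ=\sum_vg(v)\,q_T(v).\tag{7}$$

Evaluate this polynomial at a deterministic model in which each $j\in T$ takes the value $v_j^0$ if and only if its parents take the value $v^0_{Pa_j}$. The term $v=v^0$ equals $1$.

For any other $v$, let $i$ be the topologically last variable with $v_i\neq v_i^0$. Then $i\in Y^+\setminus Y$, so $i$ has a child $j\in Y^+$, and $v_j=v_j^0$. If $j\in S$, then $g(v)=0$. If $j\in T$, then $q_T(v)=0$ by the choice of the model.

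Thus $DQ=1$ at this point, so the polynomial $Q$ depends on $w$, and $\Delta\not\equiv0$. Thm. 3 now gives part 1 and the first claim of part 2.

If $Y^+=Y$, then (7) reduces to $q_T(v^0)$, which is positive at every noisy model. So $\Delta(a^*)>0$ there, and Thm. 3(3) applies. □

*Proof of Corollary 2.* The polynomial map of Lemma 1 has an image of positive volume. By Sard's theorem it has rank $N$ somewhere on the affine hull of its domain. A nonzero polynomial minor cannot vanish on an open set, so the rank is $N$ at some point with all parameters positive.

Write each probability vector as a softmax of free logits. Softmax is an analytic submersion onto the open simplex, and positive parameters give positive data. With Fact 1, this yields a full family.

Now take any full family. A nonzero analytic function vanishes only on a null set. So the Jacobian has rank $N$ for almost every $\theta$. Since the image contains an open set, any given nonzero polynomial in $m$, such as $B$, is also nonzero for almost every $\theta$.

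At such a $\theta$, the gradients of the entries of $(a,w)$ are linearly independent. By Thm. 2 and the chain rule, the gradients of the data span the same space as those of $a$. The span condition therefore holds exactly when $\partial_wQ=0$, that is, when
$$B\,\partial_wA-A\,\partial_wB=0\tag{8}$$
at $\widehat M(\theta)$.

If $F\equiv0$, differentiating in $w$ and setting $w'=w$ shows that (8) holds identically. Conversely, if (8) holds identically, then $Q$ is independent of $w$ on an open box where $B\neq0$, so $F\equiv0$. Thus (8) holds everywhere when $\Delta\equiv0$, and fails for almost every $\theta$ otherwise. Apply Thm. 3(1). □

### A.5 Proofs of Corollaries 3 and 4

**Fact 3 ([5]).** For a nonzero polynomial $f$ of degree at most $\ell$ and a bounded cube in $\mathbb R^N$, there is a constant $C$ such that, for every $t>0$, the part of the cube where $|f|\le t$ has volume at most $Ct^{1/\ell}$. ∎

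*Proof of Corollary 3.* Almost every model is admissible. Since $\Phi$ has constant Jacobian determinant, $(a,w)$ is uniform on the bounded set $\Phi(\mathcal K)$. Let $f$ be a nonzero coefficient of $F$, which has degree at most $\ell$.

By Thm. 3(3), if $\Gamma\le\tau$, then either $\mathcal M^*$ is not $\varepsilon$-noisy or $|f(a^*)|\le C\tau\varepsilon^{-k\ell}$. By Thm. 1(3) and Fact 3,
$$\Pr(\Gamma\le\tau)\le kN\varepsilon+C\tau^{1/\ell}\varepsilon^{-k}.$$
Take $\varepsilon=\tau^{1/(\ell(k+1))}$. □

*Proof of Corollary 4.* By Hoeffding's inequality and a union bound, all empirical frequencies are within $\eta$ of $\mathbb Z(\mathcal M^*)$ with probability at least $1-\delta$. Assume this event. Then every admissible NCM with data $\mathbb Z(\mathcal M^*)$ is feasible.

If $Q$ is not graphically identifiable, then $\widehat\Gamma\ge\Gamma(\mathcal M^*)>0$ by Thm. 3(4). This is at least $\sqrt\eta$ for small $\eta$.

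If $Q$ is graphically identifiable, let $\mathcal M^*$ have coordinates $(a^*,w^*)$. A feasible $\widehat M$ has data within $2\eta$ of $\mathbb Z(\mathcal M^*)$. By Thm. 2(2), its revealed coordinates satisfy $\|\hat a-a^*\|=O(\eta)$ for small $\eta$, with a constant depending on $\mathcal M^*$. Then $B(\hat a,w^*)\neq0$, and $F\equiv0$ gives
$$Q(\widehat M)=\frac{A(\hat a,w^*)}{B(\hat a,w^*)}.$$
The right side is smooth in $\hat a$ near $a^*$, so $|Q(\widehat M)-Q(\mathcal M^*)|\le C_0\eta$. Hence $\widehat\Gamma\le2C_0\eta<\sqrt\eta$ for small $\eta$. □

## B Examples and Further Discussion

All variables below are binary. The first two examples use observational data and exhibit the two kinds of exception in Thm. 3.

**Example 1 (No noisy model fits).** Let $\mathcal G$ be $W\to X\to Y$ with $X\leftrightarrow Y$, and let $Q=P(Y=1\mid do(X=0))$. The set $\{Y\}$ is not reachable from $V$, so $Q$ is itself a hidden coordinate. Thus $\Delta\equiv1$, and $Q$ is not graphically identifiable.

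Let $W,E,U_0,U_1$ be independent bits, all fair except that $P(U_0=1)=1/3$. Put $X=E\cdot\mathbb 1\{W=U_0\}$ and $Y=U_X$. The distribution is positive, with $P(x,y\mid w)$ as follows.

| $(x,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $w=0$ | $1/3$ | $1/3$ | $1/6$ | $1/6$ |
| $w=1$ | $2/3$ | $1/6$ | $1/12$ | $1/12$ |

In every $\mathcal G$-SCM, $R_Y$ is independent of $W$. For any model with this distribution, the usual instrumental bounds (see [2]) give
$$Q\ge P(X=0,Y=1\mid W=0)=\tfrac13,\qquad 1-Q\ge P(X=0,Y=0\mid W=1)=\tfrac23.$$
So every fitted NCM returns $Q=1/3$. Algorithm 1 of [22] reports identifiability, although the do-calculus fails. ∎

**Example 2 (The obstruction vanishes).** Let $\mathcal G$ be $X\to W\to Y$ with $X\leftrightarrow W$, and keep the same query. The values $a_j=P(Y=1\mid W=j)$ are revealed, while $w_1=P(W=1\mid do(X=0))$ is hidden. Then
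$$Q=a_0+(a_1-a_0)w_1,\qquad\Delta=|a_1-a_0|.$$
So $Q$ is not graphically identifiable. It is neural identifiable whenever $a_0=a_1$, for instance at the noisy model whose tables are independent and uniform. ∎

The last example shows why each experiment must measure all variables jointly.

**Example 3 (Marginal data).** Let $\mathcal G$ be $W\to X\to Y$ with no confounding, and suppose that only $P(W,X)$ and $P(W,Y)$ are known. With $b_x=P(Y=1\mid do(x))$,
$$P(Y=1\mid w)=\sum_xP(x\mid w)\,b_x.$$
This system determines $b_0$ whenever $X$ and $W$ are dependent, hence at almost every model. If $X$ is a fair bit independent of $W$, it determines only $b_0+b_1$.

Here the neural and graphical verdicts disagree almost everywhere, so Thm. 3(4) does not extend to marginal data. Kivva, Novik and Kiyavash [14] show that with such data the do-calculus itself is incomplete. ∎
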